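# Polynomial-Size Rewritings for CQE under Layered Epistemic Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Controlled Query Evaluation (CQE) over DL-Lite$_R$ ontologies, where the policy consists of full epistemic dependencies and Boolean unions of conjunctive queries are answered over the intersection of the optimal ground atom censors. Marconi, Ricci and Rosati proposed a first-order (FO) rewriting for this semantics that unfolds the policy. It cannot handle transitivity, and it has doubly exponential size on some acyclic policies. We introduce *layered* policies, which include all acyclic full and all linear full policies and also allow recursion through transitivity and other associative role compositions. For layered policies we compute an FO rewriting, with two auxiliary constants, in polynomial time. For any full policy whose minimal undisclosable sets have at most $k$ facts, we obtain a rewriting of size polynomial in $k$ and in the input, and we show that this dependence on $k$ is worst-case optimal up to a polynomial. We also show that the expandability hypothesis of the earlier theorem does not guarantee FO-rewritability when the TBox has existential axioms.

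## 1 Introduction

Answers to queries over an ontology can be combined with its axioms to infer facts that should stay private. *Controlled Query Evaluation* (CQE) [2,3] prevents this by answering queries from a *censor*, a part of the available knowledge that complies with a declarative policy. We consider *ground atom (GA) censors* [8] and policies made of *epistemic dependencies* (EDs) [6]. An ED permits the disclosure of one conjunctive query only together with another.

**Example 1.** A registry publishes links between records. A user who sees two consecutive links can compose them. Linking a named record to a diagnosis requires consent. With the universal quantifiers omitted, the policy is

$$
\begin{aligned}
&K(\mathsf{linked}(x,y)\land \mathsf{linked}(y,z))\to K\,\mathsf{linked}(x,z),\\
&K\,\exists d\,(\mathsf{Named}(x)\land\mathsf{linked}(x,y)\land\mathsf{diagnosis}(y,d))\to K\,\mathsf{Consent}(x).
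\end{aligned}
$$

Let the TBox be $\{\mathsf{Clinical}\sqsubseteq\exists\mathsf{diagnosis}\}$. Let the ABox consist of $\mathsf{Named}(r_0)$, $\mathsf{Clinical}(r_m)$ and $\mathsf{linked}(r_i,r_j)$ for $0\le i<j\le m$. A censor that reveals the first two facts must cut every chain of links from $r_0$ to $r_m$, whatever its length. ∎

*IGA-entailment* asks whether a query follows from the TBox and the facts common to all maximal GA censors. For DL-Lite$_R$ and policies made of denials, it is FO-rewritable [7]. Marconi, Ricci and Rosati [14] showed that it is coNP-hard in data complexity for *full* EDs, whose heads have no existential variables. Their main theorem [14, Thm. 4] states FO-rewritability for full policies that are *expandable*, meaning that every query can be finitely unfolded through the policy and the TBox. Acyclic and linear policies are their two concrete cases. The first-order techniques of [15] for database repairs under full dependencies also rely on unfolding.

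Unfolding has two drawbacks. It does not terminate on Example 1. Moreover, if the unfolded ED bodies have up to $k$ atoms, then the sentence defined in [14] has at least $2^k-1$ conjuncts, and $k$ can be exponential even for acyclic policies.

We address both drawbacks. All our results concern DL-Lite$_R$ TBoxes and full policies.

- For *layered* policies, an FO rewriting can be computed in **polynomial time** (Theorem 3(a)). This class contains the acyclic policies, the linear policies, and non-expandable policies such as that of Example 1.
- If the minimal undisclosable sets have at most $k$ facts, there is a rewriting of size polynomial in $k$ and in the input (Theorem 3(b)). This covers every case in which the key lemma of [14] holds. Some expandable policies require size exponential in the policy, and the dependence on $k$ is worst-case optimal up to a polynomial (Corollaries 1 and 2).
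- The theorem of [14], as stated in the July 2025 version, needs a correction. With one existential axiom, a full and expandable policy can make IGA-entailment NL-hard (Theorem 1).

Our method is to bound the number of facts *of an optimal censor* needed to explain why it omits a fact. An optimal censor already contains its own consequences, so an explanation can use them without deriving them. As a result, the sizes of explanations add up across the layers of a policy, whereas the sizes of unfoldings multiply.

Several ingredients come from earlier work. Our explanations, and their inductive construction in the acyclic case, are close to the *blocks* of Staworko and Chomicki [16]. They obtained polynomial data complexity for ground queries under denials, acyclic full dependencies and join dependencies, with a different repair semantics. Dong, Su and Topor [9] showed that regular chain queries can be updated nonrecursively after an insertion, and Lemma 4 is a statement of that kind. Encoding guesses in a rewriting by two constants is due to Gottlob and Schwentick [10]. See [12] for lower bounds when such constants are forbidden.

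Sections 2 and 3 recall the background and the framework. Section 4 describes the intersection of the optimal censors through a closure operator. Section 5 contains the negative results, Section 6 proves the main theorem, and Section 7 concludes.

## 2 Preliminaries

Predicates are unary (*concepts*) or binary (*roles*). A *fact* is a ground atom, and an *ABox* is a finite set of facts. A *role expression* is a role $R$ or its inverse $R^-$. We read $R^-(a,a')$ as the fact $R(a',a)$ and set $(R^-)^-=R$. A *conjunctive query* (CQ) is an existentially quantified nonempty conjunction of atoms, possibly with constants and free variables. A BCQ is a CQ without free variables, and a BUCQ is a disjunction of BCQs.

A DL-Lite$_R$ TBox $\mathcal T$ is a finite set of positive inclusions $B_1\sqsubseteq B_2$, $U\sqsubseteq V$ and negative inclusions $B_1\sqsubseteq\neg B_2$, $U\sqsubseteq\neg V$. Here $U,V$ are role expressions, and each $B_i$ is a concept or has the form $\exists U$. Each positive inclusion gives a *T-edge* from its left predicate to its right predicate. The set of facts entailed by $\mathcal T\cup\mathcal A$ is $\mathsf{cl}_{\mathcal T}(\mathcal A)$.

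Negative inclusions do not affect the BUCQs entailed by a consistent ontology. We therefore use them only to determine which ABoxes are consistent, and entailment always refers to the positive inclusions. We need three standard consequences of the results of [5].

**(D1)** A fact follows from $\mathcal T\cup F$ iff it follows from $\mathcal T$ and one fact of $F$. A role fact $V(a,a')$ follows iff $F$ contains some $U(a,a')$ such that a possibly empty chain of role inclusions and their inverses leads from $U$ to $V$. For each atom $\alpha$, one can compute in polynomial time an FO formula $\mathsf{AtomRewr}(\alpha,\mathcal T)$ that defines over $\mathcal A$ the instances of $\alpha$ in $\mathsf{cl}_{\mathcal T}(\mathcal A)$.

**(D2)** If $\mathcal T\cup F$ entails a BCQ $q$ with $\ell$ atoms, then so does $\mathcal T\cup B$ for some $B\subseteq F$ with $1\le|B|\le \ell$, each of whose predicates reaches a predicate of $q$ by zero or more T-edges. Every constant of $q$ occurs in $B$.

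**(D3)** BUCQ entailment is in NP in combined complexity.

FO sentences may use equality and constants, and distinct constants denote distinct individuals. When a sentence is evaluated in an ABox, its quantifiers range over the constants of the ABox and of the sentence. Evaluating a fixed sentence is in $\mathrm{AC}^0$. We refer to [13] for this and for Ehrenfeucht–Fraïssé games.

## 3 Framework

We use the framework of [14].

**Definition 1.** An *ED* is a sentence $\tau$ of the form
$$\forall\mathbf x_1,\mathbf x_2\,(K\,q_b(\mathbf x_1,\mathbf x_2)\to K\,q_h(\mathbf x_2)),$$
where $\mathsf{body}(\tau)=q_b$ is a CQ with free variables $\mathbf x_1,\mathbf x_2$, and $\mathsf{head}(\tau)=q_h$ is a CQ or $\bot$. A theory *satisfies* $\tau$ if, for every ground substitution $\sigma$ of $\mathbf x_1,\mathbf x_2$, it entails $\sigma(q_h)$ whenever it entails $\sigma(q_b)$. A *policy* is a finite set of EDs.

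An ED is *full* if its head has no existential variables. This includes *denials*, whose head is $\bot$. An ED is *linear* if its body has one atom. A policy is full or linear if all its EDs are.

From now on, **$\mathcal T$ is a DL-Lite$_R$ TBox and $\mathcal P$ is a full policy**. By splitting heads, we assume that each head is a single atom or $\bot$. A *CQE instance* is a triple $\mathcal E=\langle\mathcal T,\mathcal P,\mathcal A\rangle$ with $\mathcal T\cup\mathcal A$ consistent. We write $D$ for $\mathsf{cl}_{\mathcal T}(\mathcal A)$.

**Definition 2.** A *GA censor* of $\mathcal E$ is a set $C\subseteq D$ such that $\mathcal T\cup C$ satisfies $\mathcal P$. It is *optimal* if it is maximal under inclusion. Let $C_{\mathsf{IGA}}$ be the intersection of the optimal GA censors. A BUCQ $q$ is *IGA-entailed*, written $\mathcal E\models_{\mathsf{IGA}}q$, if $\mathcal T\cup C_{\mathsf{IGA}}\models q$. A *rewriting* of $(q,\mathcal T,\mathcal P)$ is an FO sentence that, for every $\mathcal A$ consistent with $\mathcal T$, is true in $\mathcal A$ iff $\langle\mathcal T,\mathcal P,\mathcal A\rangle\models_{\mathsf{IGA}}q$.

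Let $\Pi$ be the set of predicates of $\mathcal T\cup\mathcal P$, let $n=|\Pi|$, and let $b$ be the largest number of atoms in an ED body ($b=1$ if $\mathcal P$ is empty). The *dependency graph* on $\Pi$ has the T-edges and an edge from every body predicate of an ED to its head predicate. A *component* is a strongly connected component of this graph. An ED is *recursive* if its head predicate shares a component with one of its body predicates. The policy is *acyclic* for $\mathcal T$ if it has no recursive ED.

Let $\Sigma(\mathcal P,\mathcal T)$ consist of the positive inclusions of $\mathcal T$ and the non-denial EDs with $K$ erased, all read as tuple-generating dependencies. The policy is *expandable* w.r.t. $\mathcal T$ if the certain answers to each CQ under $\Sigma(\mathcal P,\mathcal T)$ are defined, over all sets of facts, by a finite union of CQs. As usual, these CQs may equate free variables with each other or with constants. The parameter $k$ of [14] is the largest number of atoms of a CQ in the unions obtained for the ED bodies.

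## 4 Structure of the Intersection of GA Censors

Full EDs act as rules on named individuals. The following operator adapts to EDs the chase used in [15].

**Definition 3.** A *step* is a pair $(B,\gamma)$, with a nonempty set $B$ of facts as *premises* and a *conclusion* $\gamma$, of one of two kinds.

- A *T-step* has $|B|=1$, and $\gamma$ is a fact entailed by $\mathcal T\cup B$.
- A *step of $\tau\in\mathcal P$* has $\mathcal T\cup B\models\sigma(\mathsf{body}(\tau))$ and $\gamma=\sigma(\mathsf{head}(\tau))$ for a ground substitution $\sigma$. Moreover, $|B|$ is at most the number of atoms of $\mathsf{body}(\tau)$, and every predicate of $B$ reaches a predicate of $\mathsf{body}(\tau)$ by zero or more T-edges.

A set is *closed* if it contains the conclusion of every step whose premises it contains. The least closed superset of $F$ is $\mathsf{sat}(F)$.

The set $\mathsf{sat}(F)$ may contain $\bot$, which never belongs to $D$. By (D2), it mentions only constants of $F$ and $\mathcal P$. As in [14], a set is *disclosable* if some GA censor contains it.

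**Lemma 1.** *For every CQE instance:*

1. *the optimal GA censors are the maximal closed subsets of $D$;*
2. *$F$ is disclosable iff $\mathsf{sat}(F)\subseteq D$;*
3. *$M\subseteq C_{\mathsf{IGA}}$ iff $\mathsf{sat}(C\cup M)\subseteq D$ for every closed $C\subseteq D$.*

*Proof.* Let $C\subseteq D$ be closed. If $\mathcal T\cup C\models\sigma(\mathsf{body}(\tau))$, then (D2) gives a step of $\tau$ with premises in $C$, so $\sigma(\mathsf{head}(\tau))\in C$. Thus $C$ is a GA censor. Conversely, if $C$ is a GA censor, then $\mathsf{cl}_{\mathcal T}(C)\subseteq D$ entails the same BCQs together with $\mathcal T$. It is closed because every instantiated head is a fact or $\bot$. This proves (1), and (2) follows.

For (3), let $M\subseteq C_{\mathsf{IGA}}$. Every closed $C\subseteq D$ extends to an optimal censor, which contains $M$ and hence $\mathsf{sat}(C\cup M)$. Conversely, if $C$ is optimal and $\mathsf{sat}(C\cup M)\subseteq D$, then $M\subseteq C$ by maximality. ∎

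We distinguish two parameters.

**Definition 4.** A *conflict* of $\mathcal E$ is a minimal subset of $D$ that is not disclosable. We write $\kappa(\mathcal T,\mathcal P)\in\mathbb N\cup\{\infty\}$ for the supremum of the sizes of conflicts, over all ABoxes consistent with $\mathcal T$.

Given an optimal censor $C$ and $\alpha\in D\setminus C$, a *reason for $\alpha$ in $C$* is a set $F\subseteq C$ such that $F\cup\{\alpha\}$ is not disclosable. The *width* $w(\mathcal T,\mathcal P)$ is the supremum of the size of a smallest reason, over all such ABoxes, $C$ and $\alpha$.

A fact $\beta$ whose predicate is outside $\Pi$ occurs only in the trivial step $(\{\beta\},\beta)$. It therefore belongs to every optimal censor, and to no conflict or smallest reason. We ignore such facts when studying the two parameters.

**Proposition 1.** *We have $w(\mathcal T,\mathcal P)\le\kappa(\mathcal T,\mathcal P)$. If $\mathcal P$ is expandable and no positive inclusion of $\mathcal T$ has a right-hand side $\exists U$, then $\kappa(\mathcal T,\mathcal P)\le k$.*

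*Proof.* If $C$ is optimal and $\alpha\in D\setminus C$, then $C\cup\{\alpha\}$ contains a conflict. Removing $\alpha$ from it leaves a reason.

Under the second hypothesis, $\Sigma=\Sigma(\mathcal P,\mathcal T)$ is a Datalog program whose least model over $F$ is $\mathsf{sat}(F)\setminus\{\bot\}$. Let $F$ be a conflict, and take the first element outside $D$ in a derivation from $F$. It does not come from a T-step, so it is some $\sigma(\mathsf{head}(\tau))$ with $\Sigma\cup F\models\sigma(\mathsf{body}(\tau))$. A subset $F'\subseteq F$ with at most $k$ facts already gives this entailment. Then $\mathsf{sat}(F')\not\subseteq D$, so $F'=F$. ∎

More generally, [14, Lemma 1] asserts that a subset of $D$ is undisclosable exactly when it matches an unfolded ED body whose head is not entailed by the ontology. Whenever that assertion holds for $(\mathcal T,\mathcal P)$, it immediately gives $\kappa(\mathcal T,\mathcal P)\le k$.

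## 5 Negative Results

The dependencies of $\Sigma(\mathcal P,\mathcal T)$ apply to anonymous individuals, whereas the universal variables of an ED do not. This difference invalidates [14, Thm. 4] in its stated generality.

**Theorem 1.** *There are a DL-Lite$_R$ TBox, a full policy expandable w.r.t. it, and a ground atom for which IGA-entailment is NL-hard in data complexity and not FO-rewritable.*

*Proof.* Let $\mathcal T=\{\exists E^-\sqsubseteq\exists R\}$, and let $\mathcal P$ consist of
$$\forall x,y\,(K\,R(x,y)\to K\,S(x)),\qquad \forall x,y\,(K(S(x)\land E(x,y))\to K\,S(y)).$$
In $\Sigma(\mathcal P,\mathcal T)$, the dependencies $E(x,y)\to\exists z\,R(y,z)$ and $R(x,y)\to S(x)$ logically imply the remaining one. So $\Sigma(\mathcal P,\mathcal T)$ is equivalent to a set of linear dependencies. Every CQ has a finite unfolding under such a set [4], and hence $\mathcal P$ is expandable.

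Given a directed graph with vertices $s\ne t$, let $\mathcal A$ contain its edges as $E$-facts and $S(v)$ for every vertex $v\neq t$. Then $D=\mathcal A$. No $R$-fact is entailed, so the first ED never applies.

If $t$ is reachable from $s$, let $C$ be the closed set of all $E$-facts. Then $\mathsf{sat}(C\cup\{S(s)\})$ contains $S(t)\notin D$. Suppose instead that $t$ is not reachable. For any closed $C\subseteq D$, the set $\mathsf{sat}(C\cup\{S(s)\})$ adds to $C$ only facts $S(v)$ with $v$ reachable from $s$, so it stays inside $D$.

By Lemma 1(3), $S(s)$ is IGA-entailed iff $t$ is unreachable from $s$. This problem is NL-complete and not FO-definable. ∎

The next construction turns large conflicts into lower bounds. Take fresh concepts $\mathsf{Go},\mathsf{Sel}$, a fresh role $\mathsf{Ok}$, and a fresh constant $g$, and put $G=\mathsf{Go}(g)$. For each $p\in\Pi$ of arity $d$, take fresh roles $p_1,\dots,p_d$. The *gated policy* $\mathcal P^{g}$ adds to $\mathcal P$ the following EDs, for all $p\in\Pi$ and with all variables universally quantified:

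$$
\begin{aligned}
&K\,p(x_1,\dots,x_d)\to K\,G, &&\text{(G1)}\\
&K\Big(G\land\mathsf{Sel}(u)\land\bigwedge\nolimits_{j\le d}p_j(u,x_j)\Big)\to K\,p(x_1,\dots,x_d), &&\text{(G2)}\\
&K(\mathsf{Sel}(u)\land\mathsf{Sel}(v))\to K\,\mathsf{Ok}(u,v). &&\text{(G3)}
\end{aligned}
$$

We write $\mathsf{sat}^g$ for the closure operator of $(\mathcal T,\mathcal P^g)$.

Let $F=\{f_1,\dots,f_m\}$ be a conflict of $\langle\mathcal T,\mathcal P,\mathcal A\rangle$, with $\mathcal A$ over $\Pi$. Let $H$ be an undirected graph whose vertices are fresh constants, each with a colour in $\{1,\dots,m\}$. The ABox $\mathcal A_H$ consists of $D$, the fact $G$, and:

- $\mathsf{Sel}(u)$ and $p_1(u,a_1),\dots,p_d(u,a_d)$, for each vertex $u$ of colour $i$, where $f_i=p(a_1,\dots,a_d)$;
- $\mathsf{Ok}(u,v)$, whenever $u$ and $v$ are equal or adjacent vertices.

This ABox is consistent with $\mathcal T$ and equals $\mathsf{cl}_{\mathcal T}(\mathcal A_H)$.

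**Lemma 2.** *$\langle\mathcal T,\mathcal P^g,\mathcal A_H\rangle\models_{\mathsf{IGA}}G$ iff $H$ has no clique containing all $m$ colours.*

*Proof.* We apply Lemma 1(3). Suppose that $Q$ is such a clique. Let $C$ consist of the $\mathsf{Sel}$- and $p_j$-facts of the vertices of $Q$ and the $\mathsf{Ok}$-facts between them. This set is closed. The set $\mathsf{sat}^g(C\cup\{G\})$ contains $F$ by (G2). It therefore contains $\mathsf{sat}(F)$, and so it is not included in $\mathcal A_H$.

Suppose now that there is no such clique, and let $C\subseteq\mathcal A_H$ be closed. If $G\in C$, there is nothing to show. Otherwise, (G1) implies that $C$ has no facts over $\Pi$. By (G3), the vertices $u$ with $\mathsf{Sel}(u)\in C$ form a clique, which misses some colour $i$. Hence $C\cup\{G\}\cup\mathsf{sat}(F\setminus\{f_i\})$ is closed for $\mathcal P^g$. It is included in $\mathcal A_H$ because $F\setminus\{f_i\}$ is disclosable. ∎

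**Theorem 2.** *Let $\mathcal T$ be a DL-Lite$_R$ TBox and $\mathcal P$ a full policy.*

*(a) Every rewriting of $(G,\mathcal T,\mathcal P^g)$ has quantifier rank at least $\kappa(\mathcal T,\mathcal P)$.*

*(b) If $\kappa(\mathcal T,\mathcal P)=\infty$, then IGA-entailment of $G$ under $\mathcal T$ and $\mathcal P^g$ is coNP-hard in data complexity under polynomial-time reductions with polynomial advice.*

*Proof.* (a) Fix a rewriting and a conflict of size $m$. Let $H_N$ have the vertices $(i,j)$ with $1\le i\le m$ and $1\le j\le N$, named by constants that do not occur in the rewriting. The vertex $(i,j)$ has colour $i$, and two vertices are adjacent iff they differ in both coordinates. A clique with all colours exists iff $N\ge m$. By Lemma 2, the rewriting distinguishes $\mathcal A_{H_{m-1}}$ from $\mathcal A_{H_m}$.

However, Duplicator wins the $(m-1)$-round Ehrenfeucht–Fraïssé game on these ABoxes. She answers a non-vertex by itself. She answers a vertex by one of the same colour, maintaining a partial bijection between second coordinates. This bijection can be extended for $m-1$ rounds, and the resulting map preserves all facts and equalities. Thus the quantifier rank is at least $m$.

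(b) We first show that, for each $m\ge1$, some ABox of size polynomial in $m$ has a conflict of size in $(m,bm]$. We use a subadditive measure, as is common in proof complexity [1].

Take an instance with a conflict $F$ of size greater than $m$. For $\gamma\in\mathsf{sat}(F)$, let $\mu(\gamma)$ be the least size of a set $F'\subseteq F$ with $\gamma\in\mathsf{sat}(F')$. Then $\mu=1$ on $F$, and $\mu=|F|$ on the nonempty set $\mathsf{sat}(F)\setminus D$. The measure of a conclusion is at most the sum of the measures of its at most $b$ premises. So the first derived $\gamma$ with $\mu(\gamma)>m$ satisfies $\mu(\gamma)\le bm$. Let $F'$ attain $\mu(\gamma)$, and put
$$D'=\bigcup_{F''\subsetneq F'}\mathsf{sat}(F'').$$
Every such $F''$ is a proper subset of $F$. Hence $D'\subseteq D$, and $D'$ is consistent with $\mathcal T$. By (D1), $\mathsf{cl}_{\mathcal T}(D')=D'$. Also $F'\subseteq D'$ because $|F'|\ge2$, and $\gamma\notin D'$ by the choice of $F'$. Therefore $F'$ is a conflict of $\langle\mathcal T,\mathcal P,D'\rangle$. The ABox $D'$ has $O(m)$ constants.

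Given a 3-CNF with $m$ clauses, take $D'$ and $F'$ as advice and repeat clauses until there are $|F'|$ of them. Let $H$ have one vertex for each occurrence of a literal, coloured by its clause. Two distinct vertices are adjacent unless their literals are complementary. A clique with all colours exists iff the formula is satisfiable, so Lemma 2 gives the reduction. ∎

In case (b), a polynomial-time algorithm would collapse the polynomial hierarchy [11]. Two instances of the construction will delimit our positive results.

**Corollary 1.** *Let the TBox be empty.*

*(a) For each $h\ge1$, there is a full and expandable policy with $O(h)$ atoms for which every rewriting of the ground atom $G$ has size at least $2^h$.*

*(b) If $\mathcal P_{\mathrm{tr}}$ consists of the transitivity ED for a role $R$, then IGA-entailment of $G$ under $\mathcal P_{\mathrm{tr}}^g$ is coNP-hard under ordinary many-one reductions.*

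*Proof.* (a) Let $\mathcal P_h$ consist of the EDs
$$\forall x,y,z\,\big(K(R_i(x,y)\land R_i(y,z))\to K\,R_{i+1}(x,z)\big),\qquad 0\le i<h.$$
The $R_0$-path $F$ through $0,1,\dots,2^h$ is a conflict for the ABox $\mathsf{sat}(F)\setminus\{R_h(0,2^h)\}$. Theorem 2(a) gives the lower bound for $\mathcal P_h^g$. Read as a Datalog program, $\mathcal P_h^g$ reaches its fixpoint on every input within $h+2$ rounds: one for (G1) and (G3), one for (G2), and $h$ for $\mathcal P_h$. It is therefore expandable.

(b) For $m\ge2$, the $R$-path through $0,\dots,m$ is a conflict for the ABox $\{R(i,j)\mid 0\le i<j\le m\}\setminus\{R(0,m)\}$. So the reduction of Theorem 2(b) needs no advice. ∎

The ungated policy $\mathcal P_h$ is acyclic, and Proposition 1 gives $k\ge2^h$ for it. The sentence of [14, Def. 6] has a conjunct for each subset of size less than $k$ of a set of at least $k$ atoms. For $\mathcal P_h$, it thus has at least $2^{2^h}-1$ conjuncts. We show next that polynomial size suffices.

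## 6 A Polynomially Rewritable Class of EDs

Number the components $1,\dots,m$ so that no edge leads to a smaller number. The *level* of a fact is the number of the component of its predicate, and $\bot$ has level $m+1$. The conclusion of a step has level at least that of each premise. If $C$ is closed, a step with conclusion outside $C$ has a premise outside $C$. Induction on derivations then gives the following observation.

> **(O)** If $C$ is closed and $\alpha$ has level $i$, then every element of $\mathsf{sat}(C\cup\{\alpha\})\setminus C$ has level at least $i$.

We first reduce the width of a policy to a property of its individual components.

**Definition 5.** A component $X$ has *insertion cost at most $c$*, where $c\geq1$, if the following holds for every closed set $C$ of facts and every fact $\alpha$ over $X$. Each fact over $X$ in $\mathsf{sat}(C\cup\{\alpha\})$ belongs to $\mathsf{sat}(F\cup\{\alpha\})$ for some $F\subseteq C$ with $|F|\le c$.

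Nothing is required of the consequences of $\alpha$ in higher components, which may depend on arbitrarily many facts of $C$.

**Lemma 3.** *If every component has insertion cost at most $c$, then $w(\mathcal T,\mathcal P)\le bcn$.*

*Proof.* Fix an instance and an optimal censor $C$. We show by downward induction on $i$ that every $\alpha\in D\setminus C$ of level $i$ has a reason of size at most $bc(m-i+1)$. This suffices because $m\le n$.

Let $C'$ consist of $C$ and the facts of level $i$ in $\mathsf{sat}(C\cup\{\alpha\})$. For each $\beta\in C'$, there is $F_\beta\subseteq C$ with $|F_\beta|\le c$ and $\beta\in\mathsf{sat}(F_\beta\cup\{\alpha\})$. For $\beta\in C$, we simply take $F_\beta=\{\beta\}$. If some $\beta\in C'$ is outside $D$, then $F_\beta$ is the required reason.

Otherwise $C\subsetneq C'\subseteq D$, so $C'$ is not closed, by Lemma 1(1). Take a step $(B,\gamma)$ with $B\subseteq C'$ and $\gamma\notin C'$. Since $\gamma\in\mathsf{sat}(C\cup\{\alpha\})\setminus C'$, its level exceeds $i$ by (O). The set $F_1=\bigcup_{\beta\in B}F_\beta$ has at most $bc$ facts, and $\gamma\in\mathsf{sat}(F_1\cup\{\alpha\})$.

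If $\gamma\notin D$, then $F_1$ is a reason for $\alpha$. This is always the case for $i=m$, since then $\gamma=\bot$. If $\gamma\in D$, the induction hypothesis gives a reason $F_2$ for $\gamma$ *in the same censor $C$*, with $|F_2|\le bc(m-i)$. Now
$$\mathsf{sat}(F_1\cup F_2\cup\{\alpha\})\supseteq\mathsf{sat}(F_2\cup\{\gamma\}),$$
and the right-hand side is not included in $D$. So $F_1\cup F_2$ is a reason for $\alpha$ of the required size. ∎

We now give a syntactic condition that ensures small insertion costs. For role expressions $U,V,W$, a *role inclusion ED* and a *composition* have the respective forms
$$\forall x,y\,(K\,U(x,y)\to K\,V(x,y)),\qquad \forall x,y,z\,(K(U(x,y)\land V(y,z))\to K\,W(x,z)).$$
We abbreviate the latter by $U\circ V\sqsubseteq W$. The same ED can also be read as $V^-\circ U^-\sqsubseteq W^-$, and we always allow both readings.

Let $\preceq$ be the least preorder on the role expressions over $\Pi$ that contains the role inclusions of $\mathcal T$ and $\mathcal P$ and is preserved by inversion. Put ${\uparrow}U=\{V\mid U\preceq V\}$. A set $\Omega$ of compositions defines a product on sets of role expressions:
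$$I\cdot J=\{W'\mid (U\circ V\sqsubseteq W)\in\Omega,\ U\in I,\ V\in J,\ W\preceq W'\}.$$
We call $\Omega$ *associative* if $({\uparrow}U\cdot{\uparrow}V)\cdot{\uparrow}W={\uparrow}U\cdot({\uparrow}V\cdot{\uparrow}W)$ for all $U,V,W$. For a given $\Omega$, this can be checked in polynomial time.

**Definition 6.** A full policy $\mathcal P$ is *layered* for $\mathcal T$ if:

- **(L1)** every recursive ED is linear or a composition;
- **(L2)** some associative set $\Omega\subseteq\mathcal P$ contains all recursive compositions;
- **(L3)** whenever a component contains the head predicate of a recursive composition, every recursive linear ED whose head predicate is a role of that component is a role inclusion ED.

Non-recursive full EDs, including all denials, are unrestricted. Acyclic full policies and linear full policies are layered, with $\Omega=\emptyset$.

Any set of transitivity EDs is associative, whatever the role inclusions are. Indeed, under either bracketing, $W\in{\uparrow}U_1\cdot{\uparrow}U_2\cdot{\uparrow}U_3$ iff $U_1,U_2,U_3\preceq V\preceq W$ for some $V$ with $(V\circ V\sqsubseteq V)\in\Omega$. In the absence of role inclusions, other associative sets are
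$$\{\mathsf{partOf}\circ\mathsf{partOf}\sqsubseteq\mathsf{partOf},\ \ \mathsf{locatedIn}\circ\mathsf{partOf}\sqsubseteq\mathsf{locatedIn}\}$$
and the multiplication table $\{R_s\circ R_t\sqsubseteq R_{st}\}$ of any finite semigroup.

**Lemma 4.** *If $\mathcal P$ is layered for $\mathcal T$, then every component has insertion cost at most $4n+1$. A component containing no head predicate of a recursive composition has insertion cost at most $1$.*

*Proof.* Let $X$ be the component of level $i$, let $C$ be closed, and let $\alpha$ be a fact over $X$. We may assume $\alpha\notin C$. Call a fact *new* if it is over $X$ and belongs to $\mathsf{sat}(C\cup\{\alpha\})\setminus(C\cup\{\alpha\})$. Only new facts need an argument.

Fix a derivation of $\mathsf{sat}(C\cup\{\alpha\})$. The step producing a new fact has a premise outside $C$. By (O), this premise has level $i$, so it is $\alpha$ or new. Consequently the step is a T-step or a step of a recursive ED. By (L1), it has a single premise unless it comes from a recursive composition.

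If $X$ contains no head predicate of a recursive composition, all new facts therefore lie in $\mathsf{sat}(\{\alpha\})$. This proves the second claim. In the remaining case, every new concept fact is derived by single-premise steps from $\alpha$ or from one new role fact. So it suffices to treat role facts.

A *walk* from $v_0$ to $v_d$ is a nonempty sequence
$$U_1(v_0,v_1),\ \dots,\ U_d(v_{d-1},v_d)$$
of facts of $C\cup\{\alpha\}$, written with role expressions over $\Pi$. Its *value* is ${\uparrow}U_1\cdots{\uparrow}U_d$, for the product given by (L2). Products are upward closed and distribute over unions, and every upward closed set is a union of sets ${\uparrow}U$. Hence the product is associative on upward closed sets, and the value is well defined. Reversing a walk inverts the elements of its value. We need two properties.

*(i) If $W$ is in the value of a walk whose set of facts is $F$, then $W(v_0,v_d)\in\mathsf{sat}(F)$.* This follows by induction on $d$, applying the role inclusions and the EDs of $\Omega$.

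*(ii) For every role fact $W(a,a')\in\mathsf{sat}(C\cup\{\alpha\})$ of level at most $i$, some walk from $a$ to $a'$ has $W$ in its value.* We argue by induction on the derivation. A fact of $C\cup\{\alpha\}$ is itself a walk. Any other such fact is new, by (O). By (L1)–(L3) and (D1), it is obtained either from an earlier fact $U(a,a')$ with $U\preceq W$, or from earlier facts $U(a,e)$ and $V(e,a')$ with $W\in{\uparrow}U\cdot{\uparrow}V$. These earlier facts have level at most $i$. In the first case we keep the walk for $U(a,a')$, and in the second we concatenate the two walks.

Now let $W(a,a')$ be new, and take a shortest walk as in (ii).

First, no two consecutive facts of this walk belong to $C$. Suppose those at positions $j$ and $j+1$ do. By associativity and distributivity, there is $V\in{\uparrow}U_j\cdot{\uparrow}U_{j+1}$ such that $W$ stays in the value when these two factors are replaced by ${\uparrow}V$. Since $C$ is closed, (i) gives $V(v_{j-1},v_{j+1})\in C$. This yields a shorter walk, a contradiction.

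Second, $\alpha$ occurs at most $4n$ times. Put $W_d=W$. Going backwards, use distributivity to choose $W_j\in{\uparrow}U_1\cdots{\uparrow}U_j$ with $W_{j+1}\in{\uparrow}W_j\cdot{\uparrow}U_{j+1}$. Then
$$W\in{\uparrow}W_j\cdot{\uparrow}U_{j+1}\cdots{\uparrow}U_d\qquad(1\le j\le d).$$
If $(v_j,W_j)=(v_{j'},W_{j'})$ with $j<j'$, then deleting positions $j+1,\dots,j'$ leaves a shorter walk with $W$ in its value. So these pairs are distinct. Each occurrence of $\alpha$ ends in one of its at most two constants, and there are at most $2n$ role expressions. This gives the bound $4n$.

The walk thus uses at most $4n+1$ facts of $C$, and (i) completes the proof. ∎

It remains to turn a bound on the width into a short sentence, without unfolding the policy or the query.

**Lemma 5.** *Given $\mathcal T$, $\mathcal P$, a BUCQ $q$ and an integer $w\ge w(\mathcal T,\mathcal P)$ in unary, one can compute in polynomial time a rewriting of $(q,\mathcal T,\mathcal P)$ that uses two auxiliary constants.*

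*Proof.* Let $\ell$ be the largest number of atoms in a disjunct of $q$. Take tuples $\mathbf y$ and $\mathbf z$ of $2\ell$ and $2w$ variables. Given values for them, let $Y$ consist of the constants of $\mathcal P$ and $q$ and the values of $\mathbf y$. Let $Z$ consist of $Y$ and the values of $\mathbf z$. Write $D[Z]$ for the facts of $D$ with constants in $Z$ and predicates in $\mathcal T$, $\mathcal P$ or $q$, and define $D[Y]$ likewise.

We claim that $\mathcal E\models_{\mathsf{IGA}}q$ iff there are values of $\mathbf y$ and a set $M\subseteq D[Y]$ such that:

1. $\mathcal T\cup M\models q$;
2. for all values of $\mathbf z$ and all $C\subseteq D[Z]$, if $\mathsf{sat}(C\cup M)\not\subseteq D[Z]$, then $C$ is not closed.

Note that $\mathsf{sat}(C\cup M)$ uses only the constants and predicates allowed in $D[Z]$. It is therefore included in $D[Z]$ iff it is included in $D$.

If $\mathcal E\models_{\mathsf{IGA}}q$, then (D2) gives $M\subseteq C_{\mathsf{IGA}}$ with at most $\ell$ facts, over predicates of $\mathcal T$ and $q$, satisfying (1). Let $\mathbf y$ list its constants. Condition (2) follows from Lemma 1(3).

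Conversely, assume (1) and (2), and suppose that an optimal censor $C^*$ omits some $\alpha\in M$. Take a smallest reason $F$ for $\alpha$ in $C^*$. As $|F|\le w$, we can let $\mathbf z$ list its constants. Then $C=\mathsf{sat}(F)\subseteq C^*$ is a closed subset of $D[Z]$. But $\mathsf{sat}(C\cup M)$ contains $\mathsf{sat}(F\cup\{\alpha\})$, which is not included in $D$. This contradicts (2). So $M\subseteq C_{\mathsf{IGA}}$, and the claim follows.

To express the claim, list the constants of $\mathcal P$ and $q$, then $\mathbf y$, then $\mathbf z$, as $t_1,\dots,t_s$. Let $\delta$ be the vector of truth values in $D$ of all equalities $t_i=t_j$ and of all atoms over these terms and the predicates of $\mathcal T,\mathcal P,q$. Its length is polynomial, since arities are at most two. Name each element of $Z$ by the first term denoting it. Then $\delta$ describes $D[Z]$ up to a renaming that fixes the constants of $\mathcal P$ and $q$. Steps and entailment are invariant under such renamings. The description of $D[Y]$ does not depend on $\mathbf z$.

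Consider bit strings $\mathbf u,\mathbf v,\mathbf r$, called *valid* when they encode the following.

- $\mathbf u$: a set $M\subseteq D[Y]$ and a certificate for $\mathcal T\cup M\models q$.
- $\mathbf v$: a set $C\subseteq D[Z]$ and a derivation from $C\cup M$ of an element outside $D[Z]$.
- $\mathbf r$: a step with premises in $C$ and conclusion outside $C$.

Each step is given with its substitution, if any, and a certificate for the entailment it involves. By (D3), these certificates have polynomial size. A derivation need not repeat a conclusion, so it has polynomial length. We can therefore fix polynomial lengths for the three strings and check their validity from $\delta$ in polynomial time.

By the standard simulation of polynomial-time algorithms by circuits, we can construct in polynomial time a Boolean circuit $\Gamma(\delta,\mathbf u,\mathbf v,\mathbf r)$ that accepts iff
$$\mathbf u\text{ is valid}\ \land\ (\mathbf v\text{ is valid}\to\mathbf r\text{ is valid}).$$
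The claim now reads
$$\mathcal E\models_{\mathsf{IGA}}q\quad\text{iff}\quad\exists\mathbf y\,\exists\mathbf u\,\forall\mathbf z\,\forall\mathbf v\,\exists\mathbf r\ \ \Gamma(\delta,\mathbf u,\mathbf v,\mathbf r)=1 .$$

Following [10], represent each bit by a variable restricted to two constants $0$ and $1$. Add an innermost existentially quantified bit for every gate of $\Gamma$ and every entry of $\delta$. Require that each gate has the correct value and that the output is $1$. For the bit $e$ of an equality, require $e=1\leftrightarrow t_i=t_j$. For the bit $e$ of an atom $\beta$, require $e=1\leftrightarrow\mathsf{AtomRewr}(\beta,\mathcal T)$. By (D1), the resulting sentence is a rewriting, and it is built in polynomial time. ∎

We can now state the main result.

**Theorem 3.** *Let $\mathcal T$ be a DL-Lite$_R$ TBox, $\mathcal P$ a full policy, and $q$ a BUCQ.*

*(a) If $\mathcal P$ is layered for $\mathcal T$, in particular if it is acyclic or linear, then a rewriting of $(q,\mathcal T,\mathcal P)$ can be computed in time polynomial in the size of $q$, $\mathcal T$ and $\mathcal P$.*

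*(b) Given $c\ge1$ such that $\kappa(\mathcal T,\mathcal P)\le c$, or such that every component has insertion cost at most $c$, a rewriting can be computed in time polynomial in $c$ and in the size of $q$, $\mathcal T$ and $\mathcal P$.*

*The rewritings use two auxiliary constants. In both cases, IGA-entailment is in $\mathrm{AC}^0$ in data complexity.*

*Proof.* In case (a), Lemmas 3 and 4 give $w(\mathcal T,\mathcal P)\le bn(4n+1)$. Without recursive compositions, they give $w(\mathcal T,\mathcal P)\le bn$. In case (b), the width is at most $c$ by Proposition 1, or at most $bcn$ by Lemma 3. Apply Lemma 5. ∎

**Example 2.** The policy of Example 1 is layered, since its only recursive ED is transitivity. Its conflicts are unbounded: the chain $r_0,\dots,r_m$, together with $\mathsf{Named}(r_0)$ and $\mathsf{Clinical}(r_m)$, is a conflict of size $m+2$. Yet an optimal censor of that instance that omits $\mathsf{linked}(r_i,r_j)$, with $0<i<j<m$, contains the reason
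$$\{\mathsf{Named}(r_0),\ \mathsf{linked}(r_0,r_i),\ \mathsf{linked}(r_j,r_m),\ \mathsf{Clinical}(r_m)\}.$$
Similarly, the acyclic policy $\mathcal P_h$ has conflicts of size $2^h$, but width at most $2(h+1)$. ∎

By Corollary 1(a), Theorem 3(a) cannot be extended to all full expandable policies, even with an empty TBox. By Corollary 1(b), adding one linear ED to a layered policy can cause coNP-hardness, since $\mathcal P_{\mathrm{tr}}^g$ without its single ED (G1) is layered. Finally, Theorems 2 and 3 match on every gated policy.

**Corollary 2.** *Let $\mathcal T$ be a DL-Lite$_R$ TBox, $\mathcal P$ a full policy, and $\kappa=\kappa(\mathcal T,\mathcal P)$. If $\kappa$ is finite, then $\kappa(\mathcal T,\mathcal P^g)\le3\kappa+4$, and the smallest rewriting of $(G,\mathcal T,\mathcal P^g)$ has size at least $\kappa$ and at most polynomial in $\kappa$ and the size of $\mathcal T\cup\mathcal P$. If $\kappa$ is infinite, no rewriting exists, and the problem is coNP-hard under polynomial-time reductions with polynomial advice.*

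*Proof.* By Theorems 2 and 3(b), only the bound on $\kappa(\mathcal T,\mathcal P^g)$ remains to be shown. Consider an instance with policy $\mathcal P^g$. Let $D^g$ be its set of entailed facts, let $D$ be the part of $D^g$ over $\Pi$, and let $F$ be a conflict with more than two facts.

By minimality, $D^g$ contains all the $\mathsf{Ok}$-facts that (G3) derives from $F$. So $F$ contains a fact $\beta$ that is $G$ or is over $\Pi$, since otherwise nothing else would be derived. As $\{\beta\}$ is disclosable, $G\in D^g$.

Let $N$ consist of the facts of $F$ over $\Pi$ and the conclusions of (G2) from $F\cup\{G\}$. Then $\mathsf{sat}^g(F)$ consists of $F$, those $\mathsf{Ok}$-facts, $G$, and $\mathsf{sat}(N)$. Hence $\mathsf{sat}(N)\not\subseteq D$. It follows that $N$ contains a fact outside $D$ or a conflict of $\langle\mathcal T,\mathcal P,D\rangle$. Each of these at most $\max(\kappa,1)$ facts is derived from $\beta$ and at most three facts of $F$. By minimality, $|F|\le3\max(\kappa,1)+1\le3\kappa+4$. ∎

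## 7 Conclusions

For DL-Lite$_R$ TBoxes and layered full policies, IGA-entailment has FO rewritings computable in polynomial time. This adds recursive policies that have no finite unfolding to the FO-rewritable cases. It also reduces the worst-case size of the rewriting for acyclic full policies from doubly exponential to polynomial. For general full policies with bounded conflicts, the rewriting is polynomial in the conflict size and the input, which is worst-case optimal up to a polynomial.

Our bounds concern the construction and the size of rewritings. The sentences simulate a circuit, and we have not tested their evaluation on a database system. It remains to be seen whether the small reasons of Lemma 3 lead to efficient SQL queries, and whether the advice in Theorem 2(b) can always be removed.

## References

1. Ben-Sasson, E., Wigderson, A.: Short proofs are narrow—resolution made simple. J. ACM 48(2) (2001)
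2. Biskup, J.: For unknown secrecies refusal is better than lying. Data and Knowledge Engineering 33(1), 1–23 (2000)
3. Bonatti, P.A., Sauro, L.: A confidentiality model for ontologies. In: Proc. of ISWC, pp. 17–32 (2013)
4. Calì, A., Gottlob, G., Lukasiewicz, T.: A general Datalog-based framework for tractable query answering over ontologies. J. of Web Semantics 14, 57–83 (2012)
5. Calvanese, D., De Giacomo, G., Lembo, D., Lenzerini, M., Rosati, R.: Tractable reasoning and efficient query answering in description logics: The DL-Lite family. J. of Automated Reasoning 39(3), 385–429 (2007)
6. Cima, G., Lembo, D., Marconi, L., Rosati, R., Savo, D.F.: Enhancing controlled query evaluation through epistemic policies. In: Proc. of IJCAI, pp. 3307–3314 (2024)
7. Cima, G., Lembo, D., Marconi, L., Rosati, R., Savo, D.F.: Indistinguishability in controlled query evaluation over prioritized description logic ontologies. J. of Web Semantics 84, 100841 (2025)
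8. Cima, G., Lembo, D., Rosati, R., Savo, D.F.: Controlled query evaluation in description logics through consistent query answering. Artificial Intelligence 334, 104176 (2024)
9. Dong, G., Su, J., Topor, R.: Nonrecursive incremental evaluation of Datalog queries. Annals of Mathematics and Artificial Intelligence 14 (1995)
10. Gottlob, G., Schwentick, T.: Rewriting ontological queries into small nonrecursive Datalog programs. In: Proc. of KR (2012). arXiv:1106.3767
11. Karp, R.M., Lipton, R.J.: Some connections between nonuniform and uniform complexity classes. In: Proc. of STOC (1980)
12. Kikot, S., Kontchakov, R., Podolskii, V., Zakharyaschev, M.: Exponential lower bounds and separation for query rewriting. arXiv:1202.4193 (2012)
13. Libkin, L.: Elements of Finite Model Theory. Springer (2004)
14. Marconi, L., Ricci, F., Rosati, R.: CQE under epistemic dependencies: Algorithms and experiments (extended version). arXiv preprint (July 2025)
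15. Marconi, L., Rosati, R.: Consistent query answering for existential rules with closed predicates. arXiv:2401.05743 (2024)
16. Staworko, S., Chomicki, J.: Consistent query answers in the presence of universal constraints. Information Systems 35(1) (2010). arXiv:0809.1551
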